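\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\bits}{\{0,1\}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\LCS}{LCS}
\DeclareMathOperator{\OPT}{OPT}

\title{Recovery from Edit Distance Oracles with $O(n/\log n)$ Queries:\\ One Round for Almost All Inputs, Two Rounds for All}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Recent work asks how many edit distance queries are needed to recover an unknown sequence $s\in\bits^{\le n}$. Counting shows that $\Omega(n/\log n)$ are necessary, while the known strategies with one or two rounds of queries use at least $n$. We attain the counting bound in two settings, with binary queries of length $O(n)$. First, one fixed set of $O(n/\log n)$ non-adaptive queries exactly recovers all but an $o(1)$ fraction of the inputs. Second, every input is recovered with high probability from two rounds of $O(n/\log n)$ queries, of which the first round needs only $n^{\varepsilon}$. Both results hold for the Levenshtein distance and for the insertion--deletion distance. For the latter we prove that recovering every input in one round takes $\Omega(n)$ queries, which determines its query complexity for every number of rounds. The worst-case one-round complexity for the Levenshtein distance remains open.
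\end{abstract}

\section{Introduction}

We consider the task of identifying a hidden sequence from its distances to sequences of our choice. The input $s$ is binary and has unknown length at most $n$. An oracle answers a query $q$ with $d(s,q)$. Queries are submitted in rounds, and each round may depend on the answers to earlier rounds. A strategy with one round is \emph{non-adaptive}. Its answers form an embedding of the input, and the number of queries is the dimension of this embedding.

For the Hamming distance this is the coin-weighing problem, where $\Theta(n/\log n)$ non-adaptive queries are necessary and sufficient \cite{ER,CM}. Hu, Li, Woodruff, Zhang and Zhang \cite{H23} studied distances that are not sums over coordinates. For the Levenshtein distance they proved a lower bound of $\Omega(n/\log n)$. They also gave a two-round strategy with $n+2$ queries, a non-adaptive strategy with $n+1$ queries that uses one extra character, and a non-adaptive strategy with $O(n^2)$ binary queries. The same authors recently reduced the last bound to $2n+2$ and obtained $O(n)$ for the insertion--deletion distance \cite{H26}.

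These strategies learn about one bit per query. To match the lower bound, a typical answer must carry $\Omega(\log n)$ bits. Coin weighing achieves this by summing many coordinates at once. An edit distance oracle resists such summation, because the optimal alignment moves when the query is changed in many places.

\subsection{Our Contribution and Results}

\paragraph{Assumptions.}
The oracle returns either the Levenshtein distance $d_L$ or the insertion--deletion distance $d_I(s,q)=|s|+|q|-2\LCS(s,q)$, where $\LCS$ is the length of a longest common subsequence. Our strategies use binary queries of length $O(n)$. Our lower bounds allow queries of any length over any alphabet. We count only queries, and we make no claim that decoding is efficient.

\paragraph{Optimality.}
For both distances $d(s,q)-|q|\in[-n,n]$. With its random bits fixed, a strategy with $m$ queries therefore recovers at most $(2n+1)^m$ inputs. So the $\Omega(n/\log n)$ bound of \cite{H23} holds for any number of rounds, even if only a constant fraction of the inputs must be recovered.

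\subsubsection{Non-adaptive Recovery of Almost All Inputs}

\begin{theorem}[One Round]\label{thm:one}
For either oracle there are a fixed set of $O(n/\log n)$ queries and a decoder that exactly recovers a $1-o(1)$ fraction of the inputs $s\in\bits^{\le n}$.
\end{theorem}

\subsubsection{Recovery of All Inputs in Two Rounds}

\begin{theorem}[Two Rounds]\label{thm:two}
There is a constant $A_0$ such that the following holds for either oracle and all $A_0\le A\le n$. A randomized strategy with at most $A$ queries in its first round and $O(n/\log A)$ in its second recovers each $s\in\bits^{\le n}$ with probability at least $1-1/A$.
\end{theorem}

Taking $A=n^{\varepsilon}$ for any fixed $\varepsilon\in(0,1)$ gives the optimal total $O(n/\log n)$. A first round whose size grows arbitrarily slowly already gives $o(n)$.

\subsubsection{A Linear Lower Bound}

\begin{theorem}[Worst-Case Lower Bound for One Round]\label{thm:lb}
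A randomized non-adaptive strategy that recovers each $s\in\bits^{\le n}$ from $d_I$ with probability at least $2/3$ makes at least $\lfloor n/2\rfloor/12$ queries.
\end{theorem}

Hence the $O(n)$ bound of \cite{H26} for $d_I$ is optimal. For $d_I$, neither the exceptional inputs of Theorem~\ref{thm:one} nor the first round of Theorem~\ref{thm:two} can be removed. We do not know whether they can be removed for $d_L$.

\paragraph{Summary.} Table~\ref{tab} compares these results with \cite{H23,H26}.

\begin{table}[h]
\centering
\caption{Query complexity with binary queries. The earlier lower bound is $\Omega(n/\log n)$ in every row.}\label{tab}
\smallskip
\begin{tabular}{llllll}
\toprule
Oracle & Rounds & Inputs & Earlier upper bound & This paper & Position\\
\midrule
$d_L$ & 1 & almost all & $2n+2$ & $\Theta(n/\log n)$ & Theorem~\ref{thm:one}\\
$d_L$ & 2 & all & $n+2$ & $\Theta(n/\log n)$, randomized & Theorem~\ref{thm:two}\\
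$d_I$ & 1 & almost all & $O(n)$ & $\Theta(n/\log n)$ & Theorem~\ref{thm:one}\\
$d_I$ & 2 & all & $O(n)$ & $\Theta(n/\log n)$, randomized & Theorem~\ref{thm:two}\\
$d_I$ & 1 & all & $O(n)$ & $\Theta(n)$ & Theorem~\ref{thm:lb}\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Paper Roadmap}
Section~\ref{sec:pre} fixes notation and Section~\ref{sec:tech} outlines the ideas. Section~\ref{sec:two} proves three general lemmas and Theorem~\ref{thm:two}. Section~\ref{sec:one} proves Theorems~\ref{thm:lb} and~\ref{thm:one}. Sections~\ref{sec:rel} and~\ref{sec:open} discuss related work and open problems.

\section{Preliminaries}\label{sec:pre}

Logarithms are to base $2$, and $\#_c(s)$ counts the occurrences of the character $c$ in $s$.

\begin{definition}[Excess]
An \emph{alignment} of $s$ with $q$ is an order-preserving partial pairing of their positions. A character of $s$ is \emph{matched}, and costs $0$, if it is paired with an equal character. It costs $1$ if it is paired with a different character and $\kappa$ if it is unpaired. Unpaired characters of $q$ are free. The \emph{excess} $e(s,q)$ is the least cost of an alignment.
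\end{definition}

For $\kappa=2$ we have $d_L=|q|-|s|+e$, and for $\kappa=1$ we have $d_I=|q|-|s|+2e$. The empty query reveals $|s|$, so we may assume that the oracle returns $e$. Our upper bounds are proved for both values of $\kappa$ at once. The following facts are immediate.
\begin{itemize}
\item[(E1)] $e(s,q_1q_2)=\min_{s=s_1s_2}\big(e(s_1,q_1)+e(s_2,q_2)\big)$.
\item[(E2)] $e(s,q)=0$ exactly when $s$ is a subsequence of $q$. Deleting a character of $s$ does not increase $e$. Deleting a character of $q$ increases $e$ by $0$, $1$ or $2$.
\item[(E3)] $e(s,c^m)\ge\#_{1-c}(s)$, with equality if $m\ge|s|$.
\end{itemize}

\begin{definition}[Slots and Trace]
Cut $s$ between every two adjacent characters, except where they read $01$. The pieces, each equal to $0$, $1$ or $01$, are the \emph{slots} of $s$, and $N(s)$ is their number. Slots with larger indices are regarded as empty. The \emph{straight embedding} of $s$ into $(01)^n$ puts slot $i$ into period $i$. The \emph{trace} $x(s)\in\bits^{2n}$ marks the positions that this embedding uses.
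\end{definition}

For example, $00110$ has slots $0,01,1,0$, and its trace begins $10\,11\,01\,10$. The trace determines $s$. A substring $z$ of $s$ meets exactly $N(z)$ slots of $s$. The number $N(s)$ equals $|s|$ minus the number of substrings $01$, so inserting a character raises it by at most one. Also, any embedding into $(01)^a$ must move to a later period at each slot boundary. This gives one more fact.
\begin{itemize}
\item[(E4)] Every alignment of $s$ with $(01)^a$ leaves at least $N(s)-a$ characters of $s$ unmatched. If $N(s)=a$, the straight embedding is the only alignment of cost $0$.
\end{itemize}

\section{Our Techniques}\label{sec:tech}

\paragraph{Weighing through a carrier.}
We fix a query, called the carrier, and delete many well-separated characters from it. Suppose that between any two deletions some optimal alignment passes through a fixed point, whichever deletions are made. Then the costs of the deletions add up, and the oracle acts as a spring scale. The main work is to create these fixed points.

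\paragraph{Fixed points from a first round.}
With two rounds, we read a few short windows of $s$ and copy the aperiodic ones into the carrier. An alignment that is shifted across many such windows is too expensive. Regions with few aperiodic windows cannot be weighed, but they have short descriptions.

\paragraph{Fixed points without a first round.}
The non-adaptive carrier consists of $k$ copies of $(01)^L$ separated by long runs of zeros. An optimal alignment places these copies on the parts of $s$ that are richest in ones. For a typical input the number of ones in $L$ slots fluctuates by about $\sqrt L$. If $\sqrt L$ is much larger than $k$, the deletions are too weak to change the placement substantially. So the input supplies the fixed points, and the queries need not know where they are. Several values of $L$ together reach nearly all of $s$.

\paragraph{From a list to the input.}
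In both settings, weighing leaves a list of $2^{o(n)}$ candidates. We finish by testing whether $s$ is a subsequence of random strings of length about $2|s|$. These tests do not depend on the list, so they are asked in the same round as the weighings.

\section{Recovery with Two Rounds of Queries}\label{sec:two}

\subsection{General Framework}

The first lemma is a slightly more general form of the identity behind the strategy of \cite{H26}.

\begin{lemma}[Cropping]\label{lem:crop}
Let $|s|\le n$ and $c\in\bits$. If $q$ begins with $c^n$, then $e(s,(01)^aq)=e(s',q)$, where $s'$ is $s$ without its first $a$ slots. If $q$ ends with $c^n$, then $e(s,q(01)^a)=e(s'',q)$, where $s''$ is $s$ without its last $a$ slots.
\end{lemma}
\begin{proof}
We prove the first statement; the second is proved in the same way. The straight embedding of the first $a$ slots gives ``$\le$''. For the converse take any split $s=s_1s_2$. If $N(s_1)\le a$, then $s'$ is a suffix of $s_2$ and $e(s_2,q)\ge e(s',q)$. Otherwise $s'=zs_2$, where $z$ meets $N(s_1)-a$ slots. By (E4), $\#_{1-c}(z)\le e(s_1,(01)^a)$. By (E1) and (E3), $e(zs_2,q)\le\#_{1-c}(z)+e(s_2,q)$. In both cases the split costs at least $e(s',q)$.
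\end{proof}

In particular $(01)^a0^n$ and $(01)^a1^n$ count the ones and zeros after slot $a$. So $2(w+1)$ non-adaptive queries read any $w$ consecutive slots.

\begin{definition}[Carrier]
A \emph{carrier} is a string $q$ with disjoint sets of positions called \emph{zones}. A \emph{probe set} $P$ consists of at most one position from each zone, and $q-P$ is $q$ with these positions deleted. Put $f_s(p)=e(s,q-\{p\})-e(s,q)$. A string $s$ is \emph{additive} if $e(s,q-P)=e(s,q)+\sum_{p\in P}f_s(p)$ for all probe sets $P$. A \emph{random weighing} is the query $q-P$ obtained by choosing a uniform position in each zone and putting it in $P$ with probability $1/2$, all independently.
\end{definition}

\begin{lemma}[Weighing]\label{lem:weigh}
Suppose every zone has at most $\zeta$ positions, $s$ and $s'$ are additive, and $f_s\ne f_{s'}$ at $h\ge1$ positions of the zones. Then a random weighing has the same excess on $s$ and $s'$ with probability at most $\sqrt{\zeta/h}$.
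\end{lemma}
\begin{proof}
Let $X$ count the zones whose chosen position has $f_s\neq f_{s'}$. It is a sum of independent indicators, and $\E X\ge h/\zeta$. The Littlewood--Offord inequality of Erd\H{o}s \cite{Er} says that a uniformly random subset of $X$ nonzero reals has any given sum with probability at most $\binom{X}{\lfloor X/2\rfloor}2^{-X}\le(X+1)^{-1/2}$. Apply it after fixing the chosen positions. Since
\[
\E\frac1{X+1}=\int_0^1\E u^X\,du\le\int_0^1\exp\big(-(1-u)\E X\big)\,du\le\frac{\zeta}{h},
\]
Jensen's inequality finishes the proof.
\end{proof}

The next proof uses the random walk underlying the embedding of Chakraborty, Goldenberg and Kouck\'y \cite{CGK}.

\begin{lemma}[Resolving a List]\label{lem:list}
Let $n$ be large, $0\le\ell_0\le n$ and $1/n\le\gamma\le1$. There is a distribution on queries of length at most $4n$, depending only on $n$ and $\ell_0$, with the following property. Let $\ell\le n$ satisfy $|\ell-\ell_0|\le\sqrt n$, and let $s\in\mathcal L\subseteq\bits^\ell$ with $|\mathcal L|\le2^{\gamma n}$. Then $O(\gamma^{1/11}n)$ independent queries separate $s$ from all other members of $\mathcal L$ with probability at least $1-n^{-2}$.
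\end{lemma}
\begin{proof}
Choose $\lambda\in\{0,\dots,4n\}$ with probability proportional to $(\sqrt n+|\lambda-2\ell_0|)^{-2}$. These weights sum to at most $3/\sqrt n$. The query is the prefix of length $\lambda$ of an infinite uniformly random string $\rho$.

Fix $s'\in\bits^\ell$ with $d=\ell-\LCS(s,s')\ge1$. Embed $s$ and $s'$ greedily into $\rho$, and let $T$ and $T'$ be the finishing times. Until time $\sigma=\min(T,T')$, let $G$ be the difference between the numbers of embedded characters. If the next characters of $s$ and $s'$ agree, both strings advance or neither does. If they disagree, $G$ changes by a fair sign. So $G$ is a bounded martingale.

The characters embedded simultaneously form a common subsequence. The string that finishes first has therefore advanced alone at least $d$ times, and the $d$-th disagreement occurs by time $\sigma$. At that moment $G$ is a sum $S_d$ of $d$ independent signs. The other string needs at least $|G_\sigma|$ further steps after time $\sigma$, so optional stopping and H\"older's inequality give
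\[
\E|T-T'|\ge\E|G_\sigma|\ge\E|S_d|\ge(\E S_d^2)^{3/2}(\E S_d^4)^{-1/2}\ge\sqrt{d/3}.
\]
There are $|T-T'|$ prefixes of $\rho$ that contain exactly one of $s,s'$ as a subsequence. By (E2), each separates them.

Each of $T,T'$ is a sum of $\ell$ independent geometric variables of mean $2$. Hence $\E(|T-2\ell|-R)_+\le\E(T-2\ell)^4/R^3=O(n^2/R^3)$, and likewise for $T'$. Take $R=\lceil Cn^{2/3}d^{-1/6}\rceil$ for a large constant $C$, so that $\sqrt n\le R\le2n$. Then the expected number of separating prefixes with length within $R$ of $2\ell$ is at least $\sqrt d/4$. Each such length is chosen with probability $\Omega(\sqrt n/R^2)$. One query thus separates $s$ and $s'$ with probability $\Omega(\theta^{5/6})$, where $\theta=d/n$.

At most $\binom nd^22^d=2^{O(n\theta^{11/12})}$ strings have this value of $d$. The logarithm of their number within $\mathcal L$ is therefore $O(n\min(\gamma,\theta^{11/12}))=O(n\gamma^{1/11}\theta^{5/6})$. With $C'\gamma^{1/11}n$ queries for a large constant $C'$, the failure probability is at most
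\[
\sum_{d=1}^n\exp\big(-n\gamma^{1/11}(d/n)^{5/6}\big)\le n\exp(-n^{1/6-1/11})\le n^{-2}.\qedhere
\]
\end{proof}

\subsection{The Two-Round Strategy}

\noindent\textbf{Proof of Theorem~\ref{thm:two}.}
Let $k=\lfloor(A/3)^{1/8}\rfloor$, which we may assume is large. Increasing $n$ by a factor less than $2$, assume that $k^4$ divides $n$. Divide the slot indices $1,\dots,n$ into $k$ equal \emph{cells}, each cell into \emph{windows} of $k^3$ slots, and each window into \emph{strips} of $k^2$ slots. We use the same names for the corresponding positions of the trace.

\medskip\noindent\emph{First round.}
Ask the empty query, and read $k^4$ distinct uniformly random windows in each cell. This is possible because $n\ge k^8$, and it takes $1+2k^5(k^3+1)\le A$ queries. A window of a trace $x$ is \emph{rigid} if it has no empty slot and
\begin{itemize}
\item[(R1)] for each integer $\delta$ with $0<|\delta|\le3k^2$, it has positions $t,t+2\delta$ with $x_t=1$ and $x_{t+2\delta}=0$;
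\item[(R2)] one of its strips has at least $12k$ pairs of positions $t,t+2$ with $x_t=1$ and $x_{t+2}=0$.
\end{itemize}
If (R1) fails for $\delta$, the window is monotone along each residue class modulo $2|\delta|$. If (R2) fails, each parity class of each strip changes value $O(k)$ times. So only $2^{O(k^2\log k)}$ patterns fail (R1) or (R2).

A cell is \emph{pinned} if at least $20k^2$ of its sampled windows are rigid. The leftmost $20k^2$ of them are its \emph{pins}. A \emph{candidate} is a string that gives the observed answers and for which at most a $1/k$ fraction of the windows in each unpinned cell is rigid. By the Chernoff bound for sampling without replacement, the true input is a candidate with probability at least $1-k\exp(-k^3/8)$.

\medskip\noindent\emph{Query construction.}
Let $C_1,\dots,C_g$ be the pinned cells from left to right. If $g\ge2$, we build one carrier for each parity. The cells $C_i$ with $i$ of that parity are its \emph{walls}. Its zones are the other pinned cells that precede the last wall. Each of $C_1,\dots,C_{g-1}$ is thus a zone of one carrier.

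Apply (R2) to the last pin of the last wall. At least $6k$ of the pairs belong to the same character $c$. So the strip has a slot $a$ such that at least $3k$ of its slots up to $a$ contain $c$, and at least $3k$ of its slots after $a$ do not. The carrier is $(01)^a(1-c)^n$, where we delete from $(01)^a$ every position $t$ that lies in a pin of a wall and has $x_t=0$. The remaining positions keep their original numbers.

\begin{claim}\label{cl:add}
Every candidate $s$ is additive. For $t$ in a zone, $f_s(t)=0$ if and only if $x_t(s)=0$.
\end{claim}
\begin{proof}[Proof of claim]
Let $\nu$ count the characters $c$ after slot $a$ of $s$. Embedding the first $a$ slots straight costs $\nu$, so $e(s,q-P)\le\nu+2k$ for every probe set $P$. Fix an optimal alignment with $q-P$. Write $s=s_1s_2$, where $s_2$ is aligned with the constant suffix. Let $b=N(s_1)$, and let $u$ count the unmatched characters of $s_1$. Then
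\[
u\ge b-a\qquad\text{and}\qquad u+\#_c(s_2)\le\nu+2k.
\]
If $b\le a-k^2$, then $\#_c(s_2)\ge\nu+3k$. If $b\ge a+k^2$, then $\#_c(s_2)\ge\nu-(b-a)+3k$. Both are impossible. Hence $|b-a|<k^2$, so $\#_c(s_2)\ge\nu-k^2$ and $u\le2k^2$.

A character of $s_1$ with straight position $t$ has \emph{shift} $\delta$ if it is matched to position $t+2\delta$. We start from a virtual match at position $0$ with shift $0$. Straight positions of adjacent characters differ by at most $2$. So across $j$ consecutive unmatched characters the shift falls by at most $j$. If $j$ characters of $s_1$ follow the last match, that match has shift at most $a-b+j$. It follows that all shifts lie in $[-u,k^2+u]$, and that the shift changes at most $k^2+2u\le5k^2$ times.

Call a pin \emph{clean} if all its characters lie in $s_1$ and are matched with the same shift. All pins of the walls, except possibly the last two, lie in $s_1$. So at most $7k^2+2$ of them are not clean. A clean pin of a wall has shift $0$, since by (R1) any other shift would use a deleted position.

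Each wall therefore has a clean pin among its first $10k^2$ pins and another among its last $10k^2$. Between these two the straight embedding is available at cost $0$, and we substitute it. The alignment remains optimal. It now respects the cut made, in both $s$ and $q$, after pin number $10k^2$ of each wall.

These cuts do not depend on $P$, and $e(s,q-P)$ is the sum of the excesses of the resulting pieces. Each piece contains at most one zone, so $s$ is additive. The last piece contains no zone. Every other piece has as many slots as periods. By (E4), its excess is $0$ exactly when the straight embedding avoids the deleted position.
\end{proof}

\noindent\emph{Second round and recovery.}
Ask $\lceil12n/\log k\rceil$ random weighings of each carrier. Also ask the queries of Lemma~\ref{lem:list} with $\ell_0=|s|$ and $\gamma=k^{-1/3}$. The total is $O(n/\log A)$. Output a candidate consistent with all answers.

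Assume that the input $s$ is a candidate. Let $\mathcal L$ consist of the candidates whose trace differs from $x(s)$ in fewer than $2n/\sqrt k$ zone positions of each carrier. Zones have $2n/k$ positions. By Claim~\ref{cl:add} and Lemma~\ref{lem:weigh}, a candidate outside $\mathcal L$ survives with probability at most $(k^{-1/4})^{12n/\log k}=2^{-3n}$. So all of them are eliminated, except with probability $2^{-2n}$.

Given $s$, a member of $\mathcal L$ is described by the following data.
\begin{itemize}
\item Its differences from $s$ in the zones take $O(n\log k/\sqrt k)$ bits.
\item The cell $C_g$, the number of slots, and the window containing the last slot take $O(n/k)$ bits.
\item The locations and contents of the rigid windows in unpinned cells take $O(n/k)$ bits.
\item All remaining windows fail (R1) or (R2), and together take $O(n\log k/k)$ bits.
\end{itemize}
Hence $|\mathcal L|\le2^{\gamma n}$. The list does not depend on the second round, so Lemma~\ref{lem:list} applies. The total error is at most $k\exp(-k^3/8)+2^{-2n}+n^{-2}\le1/A$. \hfill$\blacksquare$

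\section{Recovery with Non-Adaptive Queries}\label{sec:one}

\subsection{Hardness for the Insertion--Deletion Distance}

\noindent\textbf{Proof of Theorem~\ref{thm:lb}.}
Fix a query $q$ with $Z$ zeros. Let $H$ be the set of integers $h$ such that some $1$ of $q$ is preceded by exactly $h$ zeros. Matching the $1$ of $0^a10^b$ to such a $1$ allows $\min(a,h)+\min(b,Z-h)$ zeros to be matched. This is at most $\min(a+b,Z)$, with equality exactly when $h$ lies between $a$ and $Z-b$, endpoints included. Therefore
\[
\LCS(0^a10^b,q)=\min(a+b,Z)+\mathbf 1\big[H\text{ has an element between }a\text{ and }Z-b\big].
\]
Let $M=\lfloor n/2\rfloor$, and consider the $M^2$ pairs $(0^a10^{b+1},\,0^{a+1}10^b)$ with $0\le a,b<M$. The two intervals that belong to a pair are translates by one. Their union is $[a,Z-b]$ if $a<Z-b$, and $[Z-b-1,a+1]$ otherwise. The query separates the pair only if $H$ meets this union in one endpoint and nowhere else.

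That endpoint is then the first element of $H$ reached from the other endpoint. So in each of the four cases, one of $a,b$ determines the other, and $q$ separates at most $4M$ pairs. A strategy with success probability $2/3$ separates each pair with probability at least $1/3$. If it makes $m$ queries, then $4Mm\ge M^2/3$. \hfill$\blacksquare$

\subsection{Weighing a Random Block}

We first reduce a random block to a short list, using queries somewhat longer than the block.

\begin{proposition}\label{prop:block}
For all large $B$ there are a set of \emph{regular} strings with lengths in $[B/2,B]$ and a set $\mathcal Q_B$ of $O(B/\log B)$ queries with the following properties.
\begin{itemize}
\item[(i)] Every query has length at most $B^{1.1}$, and begins and ends with $0^B$.
\item[(ii)] For each $m\in[B/2,B]$, all but a $\log^{-20}B$ fraction of $\bits^m$ is regular.
\item[(iii)] At most $2^{3B/\log^{20}B}$ regular strings $z$ share the same vector $(e(z,q))_{q\in\mathcal Q_B}$.
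\end{itemize}
\end{proposition}

\paragraph{Notation.}
Positive constants $\beta$, $b$ and $c_0$ will be fixed, in this order, in Lemma~\ref{lem:reg}. Let $J=\lceil(\log\log B)^2\rceil$ and $\Lambda=\lceil\log^3B\rceil$. The \emph{scales} are the numbers $L=8\lceil B^{0.99}\rceil\Lambda^j$ for $1\le j\le J$. At scale $L$ put $k=\lceil\beta B/L\rceil$. Thus $L=B^{0.99+o(1)}$ and $k=B^{0.01-o(1)}$.

For a string $z$ with $N$ slots, let $y_i=1$ if slot $i$ contains a $1$, and $y_i=0$ otherwise. For an interval $I$ of slots put
\[
Y(I)=\sum_{i\in I}y_i,\qquad W(I)=Y(I)-\tfrac23|I|.
\]
A \emph{packing} is a family of $k$ disjoint, possibly empty, intervals in $[1,N]$, each of length at most $L$. Its \emph{value} is the sum of $Y$ over its intervals, and $\OPT$ is the largest value. A packing is \emph{near-optimal} if its value is at least $\OPT-2k$. The \emph{tiles} are the intervals $(iw,(i+1)w]\subseteq[1,N]$, where $w=\lfloor L/(10k)\rfloor$.

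Let $\mu$ be Lebesgue measure on $[-1/2,1/2]$ plus a mass $b$ spread uniformly on $[-1/8,1/8]$. Given a slot $t$ and an interval $I=(i,i']$, write $\mu_t(I)=\mu\big((\frac{i-t}L,\frac{i'-t}L]\big)$.

\begin{definition}[Peak]
A slot $t$ is a \emph{peak} at scale $L$ if $U=(t-3L,t+3L]$ lies in $[1,N)$ and
\begin{itemize}
\item[(P1)] $|W(I)-\mu_t(I)\sqrt L|\le\sqrt L/20$ for every interval $I\subseteq U$;
\item[(P2)] among the intervals of length $L$ in $U$, exactly one, denoted $I_t$, maximizes $Y$.
\end{itemize}
\end{definition}
By (P1), $I_t$ is within $L/8$ of being centered at $t$, and $W(I_t)\ge(b+0.95)\sqrt L$. In particular $I_t$ contains the \emph{core} $(t-L/8,t+L/8]$.

\begin{definition}[Regular String]
A string with length in $[B/2,B]$ is \emph{regular} if (G1)--(G4) hold at every scale and (G5) holds.
\begin{itemize}
\item[(G1)] Every interval has $|W(I)|\le\sqrt{|I|}\log B$.
\item[(G2)] There are $2k+1$ disjoint intervals of length $L$ with $W\ge4\sqrt L$, called \emph{spares}. There are no $k$ disjoint intervals with lengths in $[L/2,L]$ that all have $W>b\sqrt L$.
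\item[(G3)] No tile is covered by one near-optimal packing and disjoint from another.
\item[(G4)] Every interval of at least $L\log^2B$ slots contains a peak.
\item[(G5)] All but $B/\log^{20}B$ slots are peaks at $c_0J$ or more scales.
\end{itemize}
\end{definition}

\begin{lemma}\label{lem:reg}
The constants can be chosen so that part (ii) of Proposition~\ref{prop:block} holds.
\end{lemma}
\begin{proof}
Let $z$ be the prefix of length $m$ of an infinite uniformly random string. By bounded differences, $N>B/3+1$ except with probability $\exp(-\Omega(B))$. The sequence $y$ of the infinite string agrees with that of $z$ on $[1,N)$ and is at least as large at $N$, so we work with it.

After a slot ending in $1$, the next slot lacks a $1$ exactly when the next two characters are $00$. After a slot $0$, the next slot starts with $0$ and contains a $1$ with probability $1/2$. So $y$ is a Markov chain with $\Pr[1\mid1]=3/4$, $\Pr[1\mid0]=1/2$ and stationary mean $2/3$. We use two standard properties of this chain.
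\begin{itemize}
\item By the functional central limit theorem for finite Markov chains, $u\mapsto W((0,uL])/\sqrt L$ converges to a Brownian motion of positive variance.
\item All transition probabilities lie in $[1/4,3/4]$. Hence, conditionally on $y$ outside one or two intervals, every pattern on them has probability within a constant factor of its probability under independent stationary chains.
\end{itemize}

\emph{Condition (G1).} The variables $(y_{i+1}-\frac23)-\frac14(y_i-\frac23)$ are bounded martingale differences, and their sum over $I$ is $\frac34W(I)+O(1)$. By Azuma's inequality and a union bound, (G1) fails with probability $B^{-\omega(1)}$.

\emph{Condition (G2).} The range $[1,B/3]$ contains at least $B/(4L)$ consecutive intervals of length $L$. Given the past, each has $W\ge4\sqrt L$ with probability at least a constant $c_1>0$. Put $\beta=c_1/20$. By the Chernoff bound the spares exist, except with probability $\exp(-\Omega(k))$.

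Next, each interval of length at most $L$ lies in some $(iL,(i+2)L]$ with $0\le i\le B/L$. Choose $b$ so large that, given the past, such a double interval has a subinterval with $W>b\sqrt L$ with probability at most $\beta/20$. Apply the Chernoff bound to even and odd $i$ separately. Except with probability $\exp(-\Omega(k))$, fewer than $k/4$ double intervals have such a subinterval. Each holds at most four disjoint intervals of length at least $L/2$, so (G2) follows.

\emph{Condition (G3).} We argue as in the isolation lemma \cite{MVV}. Split $z$ into consecutive triples of characters, and call a triple \emph{free} if it is $001$ or $011$. A free triple forms two whole slots, with $y$-values $(0,1)$ or $(1,1)$. Except with probability $B^{-\omega(1)}$, every $w$ consecutive characters contain at least $w/20$ free triples. Condition on everything but the middle characters of the free triples. Then $N$ is fixed, and on each tile at least $w/20$ of the $y_i$ are independent fair bits.

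For a tile $F$, take the best value of a packing that covers $F$ and subtract the best value of a packing disjoint from $F$. The result is $Y(F)$ plus a quantity that does not depend on $y$ inside $F$. It must lie in $[-2k,2k]$ if $F$ violates (G3), and this has probability $O(k/\sqrt w)$. There are $O(k^2)$ tiles, so (G3) fails with probability $O(B^{-0.4})$.

\emph{Peaks have constant probability.} Let $\eta=3L/\Lambda$, $S_-=(t-3L,t-\eta]$ and $S_+=(t+\eta,t+3L]$. Let $\mathcal E(t,L)$ be the event that
\begin{itemize}
\item[(a)] $|W(I)-\mu_t(I)\sqrt L|\le\sqrt L/50$ for every interval $I$ inside $S_-$ or $S_+$, and
\item[(b)] $V(i)=Y((i,i+L])$ has a unique maximizer in the range $|i-(t-L/2)|\le L/4$.
\end{itemize}
All intervals in (b) contain the gap $(t-\eta,t+\eta]$, so the event depends only on $y$ in $S_-\cup S_+$. Under (G1), subintervals of the gap have $|W|=o(\sqrt L)$ and $\mu_t=o(1)$. So if $U\subseteq[1,N)$, then (G1) and $\mathcal E(t,L)$ imply (P1), and then (P2).

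By the functional central limit theorem and the full support of Brownian motion, (a) holds with $100$ in place of $50$ with probability bounded below. Take any pattern on $S_-\cup S_+$ with this stronger property, and let $i$ be the first maximizer in (b). It is within $L/50$ of $t-L/2$. Insert the symbols $0,1$ after position $i$ and the symbols $1,0$ after position $i+L$. The later symbols of $S_-$ and of $S_+$ move right, and the last two of each are discarded.

This inserts $+1,-1$ into the sequence of increments $V(p)-V(p-1)=y_{p+L}-y_p$, just after a maximum. The new pattern has the unique maximizer $i+1$. Each $W(I)$ changes by $O(1)$, so (a) holds. The new pattern determines $i$, so the map is at most $16$-to-one, and it changes probabilities by a bounded factor. Hence there is a constant $c_0>0$ with
\[
\Pr\big[\mathcal E(t,L)\mid y\text{ outside }S_-\cup S_+\big]\ge2c_0.
\]

\emph{Conditions (G4) and (G5).} An interval of $L\log^2B$ slots contains $\Omega(\log^2B)$ disjoint sets $U$ that avoid its last slot. So (G4) fails with probability $B^{-\omega(1)}$.

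For fixed $t$, the gap at one scale equals $U$ at the previous scale. The number of scales at which $\mathcal E(t,L)$ occurs therefore dominates a binomial variable with parameters $J$ and $2c_0$. It is below $c_0J$ with probability at most $\exp(-c_0J/4)=\log^{-\omega(1)}B$. Only $B^{0.99+o(1)}$ slots are too close to an end of $z$ for this to apply. By Markov's inequality, (G5) fails with probability $\log^{-\omega(1)}B$. A union bound over the conditions and the scales finishes the proof.
\end{proof}

\begin{lemma}[Stability of Packings]\label{lem:stable}
Let $t$ be a peak of a regular string at scale $L$. There is an index $j(t)$ such that, in every near-optimal packing, the $j(t)$-th interval from the left meets the core, and no other interval meets $(t-2L,t+2L]$. Moreover, all intervals of a near-optimal packing have length at least $L-2\sqrt L\log B$.
\end{lemma}
\begin{proof}
An interval of length at most $L$ meets at most two spares. So any interval $I$ of a packing can be exchanged for a spare. As $k=o(\sqrt L)$, near-optimality gives $Y(I)\ge\frac23L+3\sqrt L$. Hence $W(I)\ge3\sqrt L$, and (G1) gives the bound on the length.

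An interval of the packing that meets $(t-2L,t+2L]$ lies in $U$. It must meet the core, since otherwise (P1) would give $W<\sqrt L$. By the length bound there are at most two such intervals. If there are none, (G2) provides an interval of the packing with $W\le b\sqrt L$, and exchanging it for $I_t$ gains at least $0.95\sqrt L$. If there are two, their total value is at most $\frac43L+(b+1.1)\sqrt L$, and exchanging them for $I_t$ and a spare gains more than $3\sqrt L$. Both gains exceed $2k$, so there is exactly one.

Suppose two near-optimal packings have different numbers of intervals to the left of $t-2L$. Then one covers at least $L-2k\sqrt L\log B\ge L/2$ slots that the other does not. These slots form at most $2k$ intervals, one of which contains a tile. This contradicts (G3).
\end{proof}

\paragraph{Query construction.}
At scale $L$ let
\[
q_L=0^{2B}\big((01)^L\,0^{2B}\big)^k.
\]
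We call the copies of $(01)^L$ \emph{arms} and the copies of $0^{2B}$ \emph{spacers}. Divide the arms into consecutive groups of $r=\lceil\sqrt k\rceil$, where the last group may be smaller. Taking the odd groups as zones gives one carrier, and taking the even groups gives another.

\begin{lemma}\label{lem:read}
Every regular string $z$ is additive for both carriers. If $t$ is a peak, then the values of $f_z$ on arm $j(t)$ determine the contents of all slots of $I_t$ except the first.
\end{lemma}
\begin{proof}
Aligning the intervals of a packing with the arms, and the rest of $z$ with the spacers, shows $e(z,q_L)\le\#_1(z)-\OPT$. Now let $P$ be a probe set. By (E1), an optimal alignment with $q_L-P$ splits $z$ as $g_0z_1g_1\cdots z_kg_k$, where $z_j$ is aligned with arm $j$ at some cost $e_j$.

Let $K_j$ be the interval of slots whose last character lies in $z_j$. A $1$ always ends its slot, so $\#_1(z_j)=Y(K_j)$. Choose \emph{any} subinterval $K_j'\subseteq K_j$ of length $\min(L,|K_j|)$. By (E3) and (E4),
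\begin{align}
e(z,q_L-P)&\ge\#_1(z)-\sum_j\big(Y(K_j)-e_j\big)\notag\\
&\ge\#_1(z)-\sum_j\big(Y(K_j)-(|K_j|-L)_+\big)\ \ge\ \#_1(z)-\sum_jY(K_j').\label{eq:pack}
\end{align}
For $P=\emptyset$ this gives $e(z,q_L)=\#_1(z)-\OPT$. In general $e(z,q_L-P)\le e(z,q_L)+2k$, so every choice of $(K_j')_j$ is a near-optimal packing.

\emph{Additivity.} Let $t$ be a peak. Every slot of $K_j$ lies in some choice of $K_j'$. By Lemma~\ref{lem:stable}, $K_j\subseteq[1,t-2L]$ for $j<j(t)$, and $K_{j(t)}$ starts after $t-9L/8$. So the boundary after slot $t-3L/2$ falls inside $g_{j(t)-1}$, whatever $P$ is. By (E3), we may split this substring at that boundary and give each part half of its spacer, at no extra cost.

Between two consecutive zones lies a full group of $r$ arms. In an optimal packing their intervals span at least $rL/2>L\log^2B$ slots. By (G4) this span contains a peak $t$, and by Lemma~\ref{lem:stable} the index $j(t)$ belongs to the group. We thus obtain cuts, independent of $P$, that separate all zones and are respected by an optimal alignment. The excess is the sum over the resulting pieces, so $z$ is additive.

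\emph{Reading $I_t$.} Let $j=j(t)$. In any optimal packing the $j$-th interval has as many ones as $I_t$, since it could be exchanged for $I_t$. By (P2) it equals $I_t$, because a shorter interval would have two maximizing extensions of length $L$ in $U$.

Let $p$ be a position of arm $j$ outside its first period. If the straight embedding of the slots $I_t$ into this arm avoids $p$, then $f_z(p)=0$. Conversely, suppose $f_z(p)=0$. Then all of \eqref{eq:pack} is tight for $P=\{p\}$, and every choice of the subintervals is an optimal packing. Hence $K_j=I_t$ and $e_j=0$. By (E4), $z_j$ consists of the slots $I_t$, possibly without the first character, and is embedded straight. So the straight embedding avoids $p$. The zeros of $f_z$ therefore reveal the trace of $I_t$ after its first slot.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:block}]
Take $\lceil CB/(J\log B)\rceil$ random weighings of each of the $2J$ carriers, where $C$ is a large constant. Part (i) is clear, and part (ii) is Lemma~\ref{lem:reg}.

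Call two regular strings $z,z'$ \emph{distant} at a scale if $f_z\ne f_{z'}$ at $2B^{0.999}$ or more arm positions. At least half of these positions lie in the zones of one carrier. Zones have at most $2rL=B^{0.995+o(1)}$ positions. By Lemmas~\ref{lem:weigh} and~\ref{lem:read}, a weighing of that carrier fails to separate $z$ and $z'$ with probability at most $B^{-0.001}$. A pair that is distant at $c_0J$ or more scales thus remains unseparated with probability at most $2^{-0.001c_0CB}$. There are at most $4^{B+1}$ pairs, so for large $C$ we can fix a set $\mathcal Q_B$ that separates all such pairs.

Fix a regular $z$, and let $z'$ be a regular string with the same answers. We describe $z'$ given $z$. First record $N(z')$ and the scales at which the two are distant; there are fewer than $c_0J$ of these. At every other scale, record the differences between $f_{z'}$ and $f_z$. Record also, for each arm of the form $j(t)$ with $t$ a peak of $z'$, the location of $I_t$. All this takes $B^{0.999+o(1)}$ bits. By Lemma~\ref{lem:read}, it determines every slot of $z'$ that is a peak at $c_0J$ or more scales. By (G5), the undetermined slots take at most $2B/\log^{20}B$ further bits. This proves (iii).
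\end{proof}

\subsection{Exact Recovery of Almost All Inputs}

\noindent\textbf{Proof of Theorem~\ref{thm:one}.}
Let $B=\lfloor n^{0.9}\rfloor$, $D=\lfloor B/2\rfloor$, $N_0=\lfloor3n/4\rfloor$ and $g=\lfloor N_0/D\rfloor$. For $1\le i\le g$, let the block $s^{(i)}$ be $s$ without its first $(i-1)D$ slots and its last $N_0-iD$ slots.

\medskip\noindent\emph{Query construction.}
Take the empty query and all queries
\[
(01)^{(i-1)D}\,0^n\,q\,0^n\,(01)^{N_0-iD},\qquad 1\le i\le g,\quad q\in\mathcal Q_B.
\]
There are $O(n/\log n)$ of them, and each has length at most $5n$. By Lemma~\ref{lem:crop} the excess is $e(s^{(i)},0^nq0^n)$. If $|s^{(i)}|\le B$, this equals $e(s^{(i)},q)$ by (E1) and (E3).

\medskip\noindent\emph{Typical inputs.}
All but an $o(1)$ fraction of $\bits^{\le n}$ has length $\ell\ge n-\sqrt n$. Fix such an $\ell$, and let $s\in\bits^\ell$ be uniform. By bounded differences, with probability $1-o(1)$ every prefix and suffix of length $j$ has $3j/4\pm n^{0.6}$ slots, for all $j$. In that case $s^{(i)}$ begins and ends within $O(n^{0.6})$ of the positions $4(i-1)D/3$ and $4iD/3$. So all blocks have lengths in $[B/2,B]$, and they cover all but $O(n^{0.9})$ characters.

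The event that $s^{(i)}$ occupies positions $p$ through $p'$ does not depend on the characters strictly between $p$ and $p'$. Given this event, each value of the block has at most four times its uniform probability. By Proposition~\ref{prop:block}(ii) and Markov's inequality, with probability $1-o(1)$ at most $g/\log^{19}B$ blocks are not regular. Call an input \emph{typical} if it has all the properties listed in these two paragraphs.

\medskip\noindent\emph{Recovery.}
Given the answers, a typical input is determined by the endpoints of its blocks, the uncovered characters, the indices and contents of the irregular blocks, and the rank of each regular block among the regular strings with the same answers. By Proposition~\ref{prop:block}(iii), this takes $O(n/\log^{19}n)$ bits. So at most $2^{\gamma n}$ typical inputs share their answers, where $\gamma=\log^{-11}n$. They all have the same length.

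Add the $O(n/\log n)$ random queries of Lemma~\ref{lem:list} with this $\gamma$ and $\ell_0=n$. Each typical input is then separated from all other typical inputs with probability at least $1-n^{-2}$. By averaging, some fixed choice of these queries does this for a $1-n^{-2}$ fraction of the typical inputs. The decoder outputs a typical input consistent with the answers. It is correct on a $1-o(1)$ fraction of $\bits^{\le n}$. \hfill$\blacksquare$

\section{Related Work}\label{sec:rel}

The closest works are \cite{H23}, which set up the recovery problem, and \cite{H26}. From the latter we take the greedy embedding into the alternating word and the use of a constant suffix to count characters. Ruth and Lladser \cite{RL} studied worst-case non-adaptive recovery as the metric dimension of Levenshtein graphs and placed it between $\Omega(n/\log n)$ and $O(n^2)$.

Random weighings go back to Erd\H{o}s and R\'enyi \cite{ER}, and Cantor and Mills \cite{CM} gave an explicit scheme. In \cite{CGK}, a shared random walk embeds edit distance into Hamming distance; Lemma~\ref{lem:list} observes only the finishing time of such a walk. Using known substrings to fix an alignment is a familiar device in trace reconstruction \cite{HMPW}. Tradeoffs between rounds and queries were studied for substring oracles by Margaritis and Skiena \cite{MS}.

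\section{Open Problems}\label{sec:open}

First, the non-adaptive complexity of recovering \emph{every} input from $d_L$ still lies between $\Omega(n/\log n)$ and $O(n)$. By Theorem~\ref{thm:lb}, a sublinear strategy would have to make essential use of substitutions.

Second, the proof of Theorem~\ref{thm:lb} uses inputs of many lengths. Do $O(n/\log n)$ non-adaptive queries recover every input of a known length?

Lastly, it would be useful to have an explicit query set in Theorem~\ref{thm:one}, a deterministic version of Theorem~\ref{thm:two}, and polynomial-time decoders for both.

\end{document}
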